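# Testing stability of a spatial unilateral autoregressive model from a coarse grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The process $X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\varepsilon_{k,\ell}$, $\alpha\beta\ne0$, is observed only at those sites of a triangle of size $n$ whose coordinates are multiples of $m$. In the unstable case we find the exact orders of the Gaussian Fisher information on $\varrho=|\alpha|+|\beta|$ that the grid keeps and loses. The loss is negligible if and only if $m=o(m_n^*)$, where the critical spacing $m_n^*$ depends on the rational approximations of $|\alpha|$. It has order $n^{1/2}$ for rational and $n^{3/4}$ for badly approximable $|\alpha|$. Exactly under this condition, the full-sample least squares statistic $n^{5/4}(\widehat\varrho-1)$ can be recovered from the grid, without knowing $|\alpha|$.

## 1. Introduction

Let $\{X_{k,\ell}:k,\ell\in\mathbb Z,\ k+\ell\ge0\}$ be the spatial autoregression given by

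$$X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\varepsilon_{k,\ell}\quad(k+\ell\ge1),\qquad X_{k,-k}=0,\tag{1.1}$$

with independent errors of mean zero and variance one. We assume that $\alpha\beta\ne0$ and that the signs of the coefficients are known. As parameters we use

$$\varrho:=|\alpha|+|\beta|,\qquad p:=|\alpha|/\varrho\in(0,1).$$

The value $\varrho=1$ is the boundary of stability, and there $p=|\alpha|$.

The variances of the process were studied by Paulauskas (2007), and the least squares estimator (LSE) of $(\alpha,\beta)$ by Baran, Pap and van Zuijlen (2007). Baran and Pap (2009) treated nearly unstable stationary versions. Let $\widehat\varrho_{T_n}$ be the LSE of $\varrho$ on the triangle

$$T_n:=\{(k,\ell)\in\mathbb Z^2:k+\ell\ge1,\ k\le n,\ \ell\le n\}.$$

For $\varrho=1$ and errors with bounded fourth moments, Baran, Pap and Sikolya (2012) proved

$$n^{5/4}(\widehat\varrho_{T_n}-1)\xrightarrow{\mathcal D}\mathcal N(0,\psi_p),\qquad\psi_p:=\frac{15\sqrt{\pi p(1-p)}}{2^{9/2}}.\tag{1.2}$$

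The estimator in (1.2) needs every site together with its neighbours. We ask how much survives if the field is recorded only on the grid

$$T_n^{(m)}:=T_n\cap m\mathbb Z^2 .$$

For an AR(1) series of length $n$ the answer is simple. Every $m$th observation again forms an AR(1) series, with coefficient $\varrho^m$, so the local limit theory at the unit root is unchanged as long as $m=o(n)$. On the roles of span and sampling frequency there, see Shiller and Perron (1985), Shin and Pantula (1993) and Chambers (2015). For (1.1) the answer turns out to depend on the arithmetic of $p$.

For $H\subset T_n$, let $\mathcal I(H)$ be the Fisher information on $\varrho$, at $\varrho=1$ and with $p$ fixed, contained in $\{X_u:u\in H\}$ when the errors are normal. We shall see that $\mathcal I(T_n)\sim n^{5/2}/\psi_p$. Put

$$\Delta(H):=\mathcal I(T_n)-\mathcal I(H),$$

and call a sequence $H_n\subset T_n$ *lossless* if $\mathcal I(H_n)/\mathcal I(T_n)\to1$. Write $\|y\|_{\mathbb Z}$ for the distance from $y$ to the nearest integer, and define, with $m/0:=\infty$,

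$$m_n^*:=\min_{q\in\mathbb N}\max\big\{q\sqrt n,\ n\|qp\|_{\mathbb Z}\big\},\qquad r_m:=\max_{q\in\mathbb N}\min\Big\{\frac mq,\ \sqrt{\frac m{\|qp\|_{\mathbb Z}}}\Big\}.$$

Dirichlet's theorem says that for every real $Q\ge1$ there are coprime integers $a,q$ with $1\le q\le Q$ and $|qp-a|<1/Q$. It gives

$$n^{1/2}\le m_n^*\le n^{3/4},\qquad m^{2/3}\le r_m\le m.$$

Throughout, $n\ge n_0$. The positive constants $c,C,n_0,s_0$, and those implicit in $\asymp$, depend only on $p$ and can be chosen locally uniformly in $p\in(0,1)$.

**Theorem 1.1.** *For $2\le m\le n$,*

$$\mathcal I\big(T_n^{(m)}\big)\asymp n^{5/2}\min\Big\{1,\ \frac{m_n^*}m,\ \frac{n^{3/2}}{m^2}\Big\},\tag{1.3}$$

$$\Delta\big(T_n^{(m)}\big)\asymp n^2\min\{r_m,\sqrt n\}.\tag{1.4}$$

*The grids with spacing $m=m_n$ are lossless if and only if $m_n=o(m_n^*)$.*

Recall that $p$ is badly approximable if $\inf_q q\|qp\|_{\mathbb Z}>0$. The irrationality exponent $\mu(p)$ is the supremum of those $\mu$ for which $\liminf_{q\to\infty}q^{\mu-1}\|qp\|_{\mathbb Z}=0$.

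**Corollary 1.2.**

*(i) For rational $p$ the grids are lossless if and only if $m=o(n^{1/2})$. For badly approximable $p$ they are lossless if and only if $m=o(n^{3/4})$.*

*(ii) Let $p$ be irrational and $m=\lfloor n^\gamma\rfloor$, $1/2<\gamma<1$. The grids are lossless if $\gamma<\frac12+\frac1{2\mu(p)}$, and not lossless if $\gamma>\frac12+\frac1{2\mu(p)}$.*

*(iii) Let $m=\lfloor n^{3/4}(\log n)^{-b}\rfloor$, $b\ge0$. The set of $p$ for which the grids are lossless has Lebesgue measure one if $b>1/2$, and zero if $b\le1/2$.*

The next theorem translates these statements to tests and removes the knowledge of $p$. Here $\Phi$ is the standard normal distribution function and $z_a:=\Phi^{-1}(1-a)$.

**Theorem 1.3.** *Let $1\le m=m_n\le n$.*

*(i) Suppose that the errors are normal, $n\delta_n\to0$ and $\delta_n^2\mathcal I(T_n^{(m)})\to h^2<\infty$. Then the most powerful level $a$ test of $(\varrho,p)=(1,p)$ against $(1+\delta_n,p)$, based on the grid, has limiting power $\Phi(|h|-z_a)$.*

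*(ii) There are statistics $U_{n,m}$, computed from $\{X_u:u\in T_n^{(m)}\}$ and not involving $p$, with the following property. If $\varrho=1$, $m=o(m_n^*)$ and $\sup_u\mathsf E|\varepsilon_u|^b<\infty$ for every $b>0$, then*

$$U_{n,m}-n^{5/4}(\widehat\varrho_{T_n}-1)\xrightarrow{\mathsf P}0.\tag{1.5}$$

*(iii) If $\varrho=1$, the errors are normal and $m/m_n^*\not\to0$, then no statistics computed from the grid satisfy (1.5), even if $p$ is known.*

If $m=o(n)$, then by (1.3) the condition $n\delta_n\to0$ in (i) follows from the other one. Thus (1.3) gives the exact detection rate for all such grids. For example, take $m=\lfloor n^{2/3}\rfloor$, which keeps about $2n^{2/3}$ of the roughly $2n^2$ observations. For $p=\sqrt2-1$ the rate $n^{5/4}$ and the variance $\psi_p$ are both retained. For $p=2/5$ the best rate falls to $n^{7/6}$.

The explanation is geometric. For $u=(k,\ell)$ put

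$$t(u):=k+\ell,\qquad x(u):=k-p\,t(u),\qquad d(u,v):=|x(u-v)|+|t(u-v)|^{1/2},$$

$$d_H(u):=\min\Big\{\sqrt{t(u)},\ \min_{v\in H}d(u,v)\Big\}.$$

We call $t(u)$ the level of $u$. The field is strongly correlated within strips of width $\sqrt n$ in the direction $(p,1-p)$. When this direction is nearly rational, a coarse grid samples a few strips repeatedly and misses the rest. For arbitrary sampling sets we have the following result.

**Theorem 1.4.** *(i) A sequence $H_n\subset T_n$ is lossless if and only if $\sum_{u\in T_n}d_{H_n}(u)=o(n^{5/2})$.*

*(ii) Let $\sqrt n\le M\le cn^2$. Every set $H$ of at most $M$ sites has $\Delta(H)/\mathcal I(T_n)\ge c(\sqrt n/M)^{1/3}$. The set $H$ formed by $M$ independent uniform draws from $T_n$ has $\mathsf E\Delta(H)/\mathcal I(T_n)\le C(\sqrt n/M)^{1/3}$.*

So lossless sets of $M$ sites exist exactly when $M/\sqrt n\to\infty$. For badly approximable $p$ we have $r_m\asymp m^{2/3}$, and the grid attains the optimal order in (ii). For rational $p$ a lossless grid needs $M/n\to\infty$.

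Systematic sampling of lattice autoregressions goes back to Martin (1979), in the stationary setting. The closest information bounds known to us concern stochastic heat equations, where $\varrho-1$ corresponds to a reaction coefficient. Gaudlitz and Reiß (2023) estimate it under small diffusivity, Hildebrandt and Trabs (2021) treat space-time grids, and Altmeyer, Tiepner and Wahl (2024) prove optimal rates for local measurements. Our upper bound in Section 3 is close in spirit to the reproducing kernel argument of the last paper. Diophantine effects on statistical rates are known in boxcar deconvolution (Johnstone and Raimondo, 2004). We know of no earlier treatment of (1.1) on a coarse grid at $\varrho=1$, and of no such effect in a unit root problem.

The proofs rest on three propositions. A *strip* is a set $\{u:j\sqrt n\le x(u)<(j+1)\sqrt n\}$, $j\in\mathbb Z$. Let $N(H)$ be the number of strips meeting $H$, and let $H^+:=\{u\in H:t(u)\ge n\}$. For $s\in\mathbb N$, an *$s$-cell* is a set

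$$\{u\in\mathbb Z^2:t_0\le t(u)<t_0+s^2,\ x_0\le x(u)<x_0+s\},\qquad t_0\in\mathbb Z,\ x_0\in\mathbb R.$$

It has exactly $s^3$ sites.

**Proposition 1.5.** *For every $H\subset T_n$ we have $cn^2N(H^+)\le\mathcal I(H)\le Cn^2N(H)$.*

**Proposition 1.6.** *Let $H\subset T_n$.*

*(i) For every integer $1\le n'\le n$,*

$$\Delta(H)\le C\Big(\sum_{u\in T_n}d_H(u)+n\sum_{u\in T_{n'}\setminus T_{n'-1}}d_H(u)+(n-n')n^{3/2}\Big).$$

*(ii) If $s\ge s_0$ and $T_n\setminus H$ contains $M$ disjoint $s$-cells, then $\Delta(H)\ge cMs^4$.*

*(iii) $\Delta(H)\ge c\,|T_{n-1}\setminus H|$.*

**Proposition 1.7.** *Let $H=T_n^{(m)}$, $1\le m\le n$.*

*(i) Every $s$-cell with $s\ge3r_m$ meets $m\mathbb Z^2$, and $d_H\le Cr_m$ on $T_n$.*

*(ii) If $m\ge2$ and $s\le c\min\{r_m,\sqrt n\}$, then $T_n\setminus H$ contains at least $n^2/(12s^3)$ disjoint $s$-cells.*

*(iii) With $\nu:=\min\{\sqrt n,\ \sqrt n\,m_n^*/m,\ n^2/m^2\}$, each strip contains at most $C|H^+|/\nu$ sites of $H$, and $N(H^+)\asymp N(H)\asymp\nu$.*

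Theorem 1.1 follows directly. Propositions 1.5 and 1.7(iii) give (1.3). The upper bound in (1.4) follows from Proposition 1.6(i) with $n'=n$, Proposition 1.7(i) and $d_H\le\sqrt{2n}$.

For the lower bound take $s=\lfloor c\min\{r_m,\sqrt n\}\rfloor$. If $s\ge s_0$, use Propositions 1.6(ii) and 1.7(ii). Otherwise $\min\{r_m,\sqrt n\}$ is bounded, and Proposition 1.6(iii) gives $\Delta\ge cn^2$.

Finally, with $a_q=m/(q\sqrt n)$ and $b_q=m/(n\|qp\|_{\mathbb Z})$,

$$m/m_n^*=\max_q\min\{a_q,b_q\},\qquad r_m/\sqrt n=\max_q\min\{a_q,\sqrt{b_q}\}.$$

Hence $m=o(m_n^*)$ is equivalent to $r_m=o(\sqrt n)$, which by (1.4) is equivalent to losslessness.

It is enough to treat $\alpha,\beta>0$. As in Baran, Pap and Sikolya (2012), multiply $X_{k,\ell}$ and $\varepsilon_{k,\ell}$ by $\operatorname{sign}(\alpha)^k\operatorname{sign}(\beta)^\ell$. This replaces the coefficients by their moduli and preserves $\widehat\varrho_{T_n}$ and all assumptions on the errors. For even $m$ it does not change the observations on the grid, so in that case the signs need not be known.

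## 2. Estimates for the covariance structure

Put $\bar p:=1-p$, $e_1:=(1,0)$ and $e_2:=(0,1)$. Vectors are indexed by $T_n$ and extended by zero, and $\mathbf 1_u$ is the unit vector at $u$. We write $\|\cdot\|$ for the Euclidean and operator norms. For a matrix, $\|A\|_b$ is the $\ell^b$ norm of its singular values, so $\|A\|_2$ is the Frobenius norm.

Define the commuting matrices

$$Pf(u):=pf(u-e_1)+\bar pf(u-e_2),\qquad Df(u):=f(u-e_1)-f(u-e_2).$$

Clearly $\|P\|\le1$ and $P^{2n}=0$. Set

$$L:=I-P,\qquad G:=L^{-1}=\sum_{j\ge0}P^j,\qquad K:=PG=G-I,$$

$$S:=\tfrac12(K+K^\top),\qquad R:=\tfrac12\big(DG+(DG)^\top\big),\qquad g_u:=G^\top\mathbf 1_u.$$

Then $\|G\|,\|K\|\le2n$ and $GK=\sum_j jP^j$. For $\varrho=1$ we have $X=G\varepsilon$ and $\operatorname{Cov}(X_u,X_v)=\langle g_u,g_v\rangle$.

The function $\phi(\xi):=pe^{i\bar p\xi}+\bar pe^{-ip\xi}$ satisfies $|\phi(\xi)|^2=1-4p\bar p\sin^2(\xi/2)\le e^{-c\xi^2}$ on $[-\pi,\pi]$. Moreover,

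$$\kappa_j:=\frac1{2\pi}\int_{-\pi}^\pi|\phi(\xi)|^{2j}\,d\xi\sim(4\pi p\bar pj)^{-1/2}.$$

**Lemma 2.1.** *We have $\|g_u\|^2=\sum_{j<t(u)}\kappa_j\asymp\sqrt{t(u)}$. The rows of $GK$ and $DGK$ have squared norms at most $Cn^{5/2}$ and $Cn^{3/2}$, respectively. Further,*

$$\|G\|_2\le Cn^{5/4},\qquad\|DG\|_2\le Cn,\qquad\|DG\|\le C\sqrt n,\qquad\|DG\|_4\le Cn^{5/8}.$$

*Proof.* For $j<t(u)$, row $u$ of $P^j$ is a binomial distribution placed on level $t(u)-j$, and its squared norm is $\kappa_j$.

The matrix $DP^j$ is a submatrix of a convolution on $\mathbb Z^2$ whose symbol has modulus $|1-e^{i\xi}||\phi(\xi)|^j$. So $\|DP^j\|\le C(j+1)^{-1/2}$, and its rows have squared norms at most $C(j+1)^{-3/2}$. For fixed $u$, rows belonging to different $j$ live on different levels and are orthogonal. Summation over $j$ gives all assertions but the last.

For the last one, let $F_J:=\sum_{J\le j+1<2J}DP^j$. Then

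$$\|F_J\|_4^4\le\|F_J\|^2\|F_J\|_2^2\le CJ\cdot n^2J^{-1/2}.$$

Take fourth roots and sum over the powers of two $J\le2n$. $\square$

Let $Y_{j,\tau}$ be the centred difference of independent binomial variables with parameters $(j+\tau,p)$ and $(j,p)$. Summing level by level gives

$$\langle g_u,g_v\rangle=\sum_{j=0}^{t(v)-1}\mathsf P\big(Y_{j,\tau}=x(u-v)\big),\qquad\tau:=t(u-v)\ge0.\tag{2.1}$$

This representation and its use with local limit estimates come from Baran, Pap and van Zuijlen (2007). Write $\varphi_v$ for the $\mathcal N(0,v)$ density.

**Lemma 2.2.** *For $J:=2j+\tau\ge1$ and $y\in\mathbb Z-p\tau$,*

$$\big|\mathsf P(Y_{j,\tau}=y)-\varphi_{p\bar pJ}(y)\big|\le C/J.\tag{2.2}$$

*For $u,v\in T_n$,*

$$0\le\langle g_u,g_v\rangle\le C\sqrt n\,e^{-|x(u-v)|/(2\sqrt n)},\tag{2.3}$$

$$\|g_u-g_v\|^2\le C\,d(u,v).\tag{2.4}$$

*Proof.* The characteristic function of $Y_{j,\tau}$ is a product of $J$ factors $\phi(\pm\xi)$, each within $C|\xi|^3$ of $e^{-p\bar p\xi^2/2}$. On $[-\pi,\pi]$ it therefore differs from $e^{-p\bar pJ\xi^2/2}$ by at most $CJ|\xi|^3e^{-cJ\xi^2}$. Fourier inversion yields (2.2).

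Next, tilt the law of $Y_{j,\tau}$ by $e^{\theta Y_{j,\tau}}$, where $\theta=\pm J^{-1/2}$ has the sign of $y$. The normalising factor is at most $e^{1/8}$. The tilted Bernoulli parameters stay away from $0$ and $1$, so by Fourier inversion the tilted point probabilities are at most $CJ^{-1/2}$. Hence

$$\mathsf P(Y_{j,\tau}=y)\le CJ^{-1/2}e^{-|y|/\sqrt J}.$$

In (2.1) we have $J\le4n$, and a term with $J=0$ vanishes unless $u=v$. This proves (2.3).

Finally, let $\tau=t(u-v)\ge0$ and $y=x(u-v)$. Parseval's identity on each level gives

$$\|g_u-g_v\|^2=\sum_{j<\tau}\kappa_j+\sum_{j<t(v)}\frac1{2\pi}\int_{-\pi}^\pi|\phi|^{2j}\,|\phi^\tau-e^{iy\xi}|^2\,d\xi.$$

The first sum is at most $C\sqrt\tau$. In the second, $\sum_j|\phi|^{2j}\le C\xi^{-2}$ and

$$|\phi^\tau-e^{iy\xi}|\le\min\{2,\ \tau\xi^2+|y\xi|\}\le C\min\{1,\ d(u,v)|\xi|\}.$$

Integration gives (2.4). $\square$

For $H\subset T_n$, let $\Pi$ be the orthogonal projection onto $V:=\operatorname{span}\{g_u:u\in H\}$, and let $\Pi^\perp:=I-\Pi$. Lemma 2.1 and (2.4) imply

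$$\|\Pi^\perp g_u\|^2\le C\,d_H(u).\tag{2.5}$$

Since $X_u=\langle g_u,LX\rangle$ identically, observing $X$ on $H$ is the same as observing $Z:=\Pi LX$.

**Lemma 2.3.** *We have $\mathcal I(H)=2\|\Pi S\Pi\|_2^2$, $\ \Delta(H)=2\|S-\Pi S\Pi\|_2^2$ and $\mathcal I(T_n)\sim n^{5/2}/\psi_p$.*

*Proof.* If $\varrho=1+\delta$, then $LX=(I-\delta K)^{-1}\varepsilon$. So $Z$ is a centred normal vector in $V$. At $\delta=0$ its covariance is the identity of $V$, with derivative $2\Pi S\Pi$. The information is half the squared Frobenius norm of this derivative.

The second formula follows because $A\mapsto\Pi A\Pi$ is an orthogonal projection for the Frobenius inner product. As $\operatorname{tr}K^2=0$,

$$\mathcal I(T_n)=\|K\|_2^2=\sum_{t=1}^{2n}(2n+1-t)\sum_{j=1}^{t-1}\kappa_j\sim\frac{(2n)^{5/2}}{\sqrt{\pi p\bar p}}\int_0^1(1-y)\sqrt y\,dy=\frac{n^{5/2}}{\psi_p}.\qquad\square$$

The $s$-cells with $t_0\in s^2\mathbb Z$ and $x_0\in s\mathbb Z$ partition $\mathbb Z^2$. We call them *$s$-tiles*.

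**Lemma 2.4.** *(i) At most $Cns^2$ sites of $T_n$ lie in $s$-tiles not contained in $T_n$. If $s\le c\sqrt n$, then at least $n^2/s^3$ tiles are contained in $T_n$, and at most $Cn^2/s^3$ tiles meet it.*

*(ii) For each $u\in T_n$ and $s\in\mathbb N$ there is an $s$-cell $Q_s(u)$ such that, for every $H\subset T_n$, either $d_H(u)\le Cs$ or $Q_s(u)\subset T_n\setminus H$.*

*Proof.* We have

$$u-v=\big(p\,t(u-v)+x(u-v),\ \bar p\,t(u-v)-x(u-v)\big).$$

So the coordinates of two sites of a cell differ by at most $2s^2$. Together with $|T_n|=n(2n+1)$, this gives (i).

For (ii), take $t_0=t(u)-(1+\lceil1/(p\bar p)\rceil)s^2$ and $x_0=x(u)$. Every $v\in Q_s(u)$ then has $d(u,v)\le Cs$, and $u-v$ has nonnegative coordinates. If some such $v$ has $t(v)\le0$, then $\sqrt{t(u)}\le Cs$. Otherwise $Q_s(u)\subset T_n$, and $d_H(u)\le Cs$ as soon as this cell meets $H$. $\square$

**Lemma 2.5.** *For every $s$-cell $Q\subset T_n$ with $s\ge s_0$ there is a unit vector $w$ such that $w$ and $Gw$ vanish outside $Q$, and*

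$$\langle w,Sw\rangle\ge cs^2,\qquad|\langle w,Rw\rangle|\ge cs,\qquad\sum_u|L^\top w(u)|\le Cs^{-1/2}.$$

*Proof.* Fix $h\in C_c^\infty((0,1)^2)$ with $\iint\partial_1h\,\partial_2h\ne0$. A bump multiplied by $\cos(\omega(y_1+y_2))$, with $\omega$ large, will do. Let

$$f(u):=h\Big(\frac{t(u)-t_0}{s^2},\frac{x(u)-x_0}s\Big),\qquad w:=\frac{Lf}{\|Lf\|}.$$

For large $s$, the vectors $f$, $Df$, $Lf$ and $L^\top Lf$ are supported in $Q$. We have $x(e_1)=\bar p$ and $x(e_2)=-p$, so the first order terms in $x$ cancel in both $L$ and $L^\top$. With $\mathcal Lh:=\partial_1h-\frac12p\bar p\,\partial_2^2h$, Taylor's formula gives

$$Lf=s^{-2}\mathcal Lh+O(s^{-3}),\qquad Df=-s^{-1}\partial_2h+O(s^{-2}),\qquad L^\top Lf=O(s^{-4}).$$

Note that $\iint h\,\mathcal Lh=\frac12p\bar p\iint(\partial_2h)^2>0$. Riemann sums over the $s^3$ sites of $Q$ now give

$$\|Lf\|^2\asymp s^{-1},\qquad\langle Lf,f\rangle\asymp s,\qquad\langle Lf,Df\rangle=-\iint\partial_1h\,\partial_2h+O(s^{-1}).$$

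The claims follow from $Gw=f/\|Lf\|$, $\ \langle w,Sw\rangle=\langle w,Gw\rangle-1$ and $\langle w,Rw\rangle=\langle w,DGw\rangle$. $\square$

## 3. Proof of Proposition 1.5

For the lower bound, assume $H^+\ne\emptyset$ and form $H'$ by choosing one site of $H^+$ from each strip that meets $H^+$. The matrix $A:=\sum_{u\in H'}g_ug_u^\top$ satisfies $A=\Pi A\Pi$. By (2.3) and $GK=\sum_jjP^j$,

$$\|A\|_2^2=\sum_{u,v\in H'}\langle g_u,g_v\rangle^2\le Cn|H'|,\qquad\operatorname{tr}(SA)=\sum_{u\in H'}\sum_{j<t(u)}j\kappa_j\ge cn^{3/2}|H'|.$$

The Cauchy–Schwarz inequality gives

$$\|\Pi S\Pi\|_2^2\ge\big(\operatorname{tr}(SA)\big)^2/\|A\|_2^2\ge cn^2N(H^+).$$

Since $\|\Pi S\Pi\|_2\le\|\Pi K\|_2$, the upper bound will follow from

$$\|\Pi K\|_2^2\le Cn^2N(H).\tag{3.1}$$

Choose a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals one on $x(H)$, vanishes at distance more than $\sqrt n$ from $x(H)$, and has $|\chi_0'|\le Cn^{-1/2}$ and $|\chi_0''|\le Cn^{-1}$. It is obtained by mollifying the indicator of the $\sqrt n/2$-neighbourhood of $x(H)$. Put $\chi(u):=\chi_0(x(u))$, regard $\chi$ as a diagonal matrix, and let $B:=L\chi GK$.

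For $u\in H$ we have $g_u^\top B=\mathbf 1_u^\top\chi GK=g_u^\top K$. Thus $\Pi K=\Pi B$, and $\|\Pi K\|_2\le\|B\|_2$.

For any vector $f$,

$$L(\chi f)(u)=\chi(u)Lf(u)+a_1(u)Df(u)+a_2(u)f(u-e_2),$$

where

$$a_1(u)=p\big(\chi(u)-\chi(u-e_1)\big)=O(n^{-1/2}),$$

$$a_2(u)=\chi(u)-p\chi(u-e_1)-\bar p\chi(u-e_2)=O(n^{-1}).$$

Apply this to the columns of $GK$. By Lemma 2.1, each row of $B$ has squared norm at most

$$C\big(n^{1/2}+n^{-1}n^{3/2}+n^{-2}n^{5/2}\big)\le C\sqrt n.$$

Row $u$ vanishes unless $x(u)$ is within $\sqrt n+1$ of $x(H)$. There are at most $Cn^{3/2}N(H)$ such sites, and (3.1) follows. $\square$

## 4. Proof of Proposition 1.6

(i) We have $S-\Pi S\Pi=\Pi^\perp S+\Pi S\Pi^\perp$ and $2S=G+G^\top-2I$. Also $\Pi^\perp=\Pi^\perp G^\top L^\top$ and $\|L\|\le2$. Hence

$$\|S-\Pi S\Pi\|_2\le2\|\Pi^\perp S\|_2\le\|\Pi^\perp G\|_2+5\|\Pi^\perp G^\top\|_2.\tag{4.1}$$

By (2.5), $\|\Pi^\perp G^\top\|_2^2\le C\sum_ud_H(u)$. It remains to pass from $G^\top$ to $G$.

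Let $J$ and $J_0$ be the coordinate projections onto $T_{n'}$ and $T_{n'-1}$, and put $J_1:=J-J_0$. If $u\in T_{n'-1}$, then $u+e_1,u+e_2\in T_{n'}$. If $u\in T_n$ and $u+e_i\in T_{n'}$, then $u\in T_{n'}$. Therefore

$$L^\top J=JL^\top J=J_0L^\top+J_1L^\top J.$$

Using $G^\top L^\top=I$, we obtain

$$G=(I-J)G+G^\top(J_0L^\top G)+G^\top J_1(L^\top JG).\tag{4.2}$$

We claim that

$$\|J_0L^\top G\|\le1,\qquad\|L^\top JG\|^2\le4n.\tag{4.3}$$

Let $\widetilde P$ be the convolution on $\ell^2(\mathbb Z^2)$ given by the same formula as $P$. For $0<\theta<1$, the operator $(I-\theta\widetilde P^\top)(I-\theta\widetilde P)^{-1}$ is unitary, because its symbol is a ratio of complex conjugates. Its entries in rows from $T_{n'-1}$ and columns from $T_n$ coincide with those of $(I-\theta P^\top)(I-\theta P)^{-1}$. Letting $\theta\uparrow1$ proves the first bound.

For the second, let $f=JGw$. From $\|P\|\le1$ and $JLJ=JL$,

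$$\|L^\top f\|^2\le2\|f\|^2-2\langle f,Pf\rangle=2\langle f,Lf\rangle=2\langle f,w\rangle\le4n\|w\|^2.$$

Now (4.2) and (4.3) give

$$\|\Pi^\perp G\|_2\le\|(I-J)G\|_2+\|\Pi^\perp G^\top\|_2+2\sqrt n\,\|\Pi^\perp G^\top J_1\|_2.$$

By Lemma 2.1 the square of the first term is at most $C(n-n')n^{3/2}$. The other two terms are bounded by (2.5). With (4.1) and Lemma 2.3 this proves (i).

(ii) The vectors $w_1,\dots,w_M$ that Lemma 2.5 attaches to the cells are orthonormal. For $u\in H$ we have $\langle g_u,w_i\rangle=Gw_i(u)=0$, so $\Pi w_i=0$. Consequently

$$\|S-\Pi S\Pi\|_2^2\ge\sum_i\langle w_i,Sw_i\rangle^2\ge cMs^4.$$

(iii) For $u\in T_{n-1}\setminus H$ put $w:=L\mathbf 1_u$. Again $\Pi w=0$, and

$$\|w\|^2=1+p^2+\bar p^2,\qquad\langle w,Sw\rangle=1-\|w\|^2\le-\tfrac12.$$

The support of $w$ is $\{u,u+e_1,u+e_2\}$, and these supports are disjoint within each class modulo $2\mathbb Z^2$. Use the class containing the most sites of $T_{n-1}\setminus H$ and argue as in (ii). $\square$

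## 5. Proof of Proposition 1.7

The sites of $m\mathbb Z^2$ are those with $t=mj$ and $x=m(i-pj)$, where $i,j\in\mathbb Z$. Write $r=r_m$.

(i) Apply Dirichlet's theorem with $Q=2r^2/m\ge2$. The resulting $q$ has $\sqrt{m/\|qp\|_{\mathbb Z}}>r$, so the definition of $r$ forces $m/q\le r$.

Since $|p-a/q|<1/q^2$, any $q$ consecutive multiples of $p$ are, modulo one, obtained from a translate of $\{0,1/q,\dots,(q-1)/q\}$ by moving each point by less than $1/q$. So they meet every arc of length $3/q$.

If $s\ge3r$, an $s$-cell spans at least $q$ consecutive values of $j$, because $s^2/m\ge q$. It allows $i-pj$ an interval of length $s/m\ge3/q$. Thus it meets $m\mathbb Z^2$. Lemma 2.4(ii) with $s=\lceil3r\rceil$ gives $d_H\le Cr$.

(ii) Let $q$ attain the maximum defining $r$, and let $a$ be the integer nearest to $qp$. Then $q\le m/r<m$ and $|qp-a|\le m/r^2$. The linear form

$$\lambda(u):=\frac{qk-a\,t(u)}m=\frac{q\,x(u)+(qp-a)t(u)}m,\qquad u=(k,\ell),\tag{5.1}$$

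takes integer values on $m\mathbb Z^2$. For $s\le r/5$ its oscillation on an $s$-cell is at most $s/r+s^2/r^2<1/4$. So a tile containing a site with $\|\lambda(u)\|_{\mathbb Z}\ge1/4$ misses $H$.

On $m$ consecutive sites of one level, $\lambda$ is uniformly distributed modulo one over a coset of a finite subgroup of $\mathbb R/\mathbb Z$. The subgroup is nontrivial because $q<m$. Hence at least a third of these sites have $\|\lambda\|_{\mathbb Z}\ge1/4$.

Each of the levels $1,\dots,n$ of $T_n$ contains at least $n/(2m)$ disjoint blocks of $m$ consecutive sites. This gives at least $n^2/6$ sites with $\|\lambda\|_{\mathbb Z}\ge1/4$. If $s\le c\sqrt n$, then by Lemma 2.4(i) at least $n^2/12$ of them lie in tiles contained in $T_n$. This proves (ii).

(iii) Direct counting gives $|H^+|\asymp|H|\asymp n^2/m^2$. Since $|x|\le n$ on $T_n$, it follows that $N(H)\le C\min\{\sqrt n,n^2/m^2\}$.

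Next let $q$ attain the minimum defining $m_n^*$, and put $\theta:=\|qp\|_{\mathbb Z}$. By the identity (5.1), $x(H)$ lies within distance $2n\theta/q$ of $(m/q)\mathbb Z\cap[-2n,2n]$. Therefore

$$N(H)\le C\,\frac{nq}m\Big(1+\frac{\sqrt n\,\theta}q\Big)\le C\,\frac{\sqrt n\,m_n^*}m.$$

We have shown that $N(H)\le C\nu$.

The sites of $H$ in a given strip correspond to pairs $(i,j)$ with $1\le j\le Q:=2n/m$ and with $i-pj$ in an interval of length $\epsilon:=\sqrt n/m$. Choose now coprime $a,q$ with $q\le Q$ and $\theta:=|qp-a|<1/Q$. The integer

$$qi-aj=q(i-pj)+(qp-a)j$$

takes at most $q\epsilon+2$ values on these pairs. The solutions for a fixed value form a progression with step $(a,q)$, along which $j$ moves by $q$ and $i-pj$ moves by $\theta$. The number of pairs is thus at most

$$(q\epsilon+2)\Big(1+\min\Big\{\frac Qq,\frac\epsilon\theta\Big\}\Big)\le2Q\epsilon+2+2\min\Big\{\frac Qq,\frac\epsilon\theta\Big\}\le C\Big(\frac{n^{3/2}}{m^2}+1+\frac{n^{3/2}}{m\,m_n^*}\Big).$$

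The right side is at most $Cn^2/(m^2\nu)\le C|H^+|/\nu$. In particular $N(H^+)\ge c\nu$. $\square$

## 6. Proofs of Corollary 1.2 and Theorem 1.4

**Proof of Corollary 1.2.** For rational $p$, taking $q$ to be its denominator gives $m_n^*\asymp\sqrt n$. For badly approximable $p$, the bound $(m_n^*)^2\ge n^{3/2}\inf_qq\|qp\|_{\mathbb Z}$ gives $m_n^*\asymp n^{3/4}$. (These two sets of constants depend on the arithmetic of $p$ and are not locally uniform.) This proves (i).

By Theorem 1.1, the grids fail to be lossless exactly when, for some $A>0$ and infinitely many $n$, there is a $q$ with

$$q\le Am/\sqrt n,\qquad\|qp\|_{\mathbb Z}\le Am/n.$$

For irrational $p$ and $m=o(n)$, these $q$ tend to infinity.

In case (ii) the condition is equivalent to

$$\liminf_{q\to\infty}q^{1/(2\gamma-1)-1}\|qp\|_{\mathbb Z}<\infty.$$

One direction follows by eliminating $n$, and the other by taking $n=\lceil q^{2/(2\gamma-1)}\rceil$. Comparing $1/(2\gamma-1)$ with $\mu(p)$ proves (ii).

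In case (iii) the same argument, with $n=\lceil q^4(\log q)^{4b}\rceil$, gives the condition

$$\liminf_{q\to\infty}q(\log q)^{2b}\|qp\|_{\mathbb Z}<\infty.$$

Khinchin's theorem (Khinchin, 1964, Theorem 32) applies to positive continuous $f$ with $qf(q)$ nonincreasing. It says that $\|qp\|_{\mathbb Z}<f(q)$ has infinitely many solutions for almost all $p$ if $\sum_qf(q)=\infty$, and for almost no $p$ otherwise. Since $\sum_qq^{-1}(\log q)^{-2b}$ converges exactly when $b>1/2$, (iii) follows. $\square$

**Proof of Theorem 1.4.** (i) Write $\Sigma_n:=\sum_{u\in T_n}d_{H_n}(u)$. For $0<\epsilon<1$, some integer $n'\in[(1-\epsilon)n,n]$ has

$$\sum_{u\in T_{n'}\setminus T_{n'-1}}d_{H_n}(u)\le\frac{\Sigma_n}{\epsilon n}.$$

Proposition 1.6(i) gives $\Delta(H_n)\le C(\Sigma_n/\epsilon+\epsilon n^{5/2})$, which proves sufficiency.

Conversely, suppose $\Sigma_n\ge\epsilon n^{5/2}$ along a subsequence. As $|T_n|\le3n^2$ and $d_{H_n}\le\sqrt{2n}$, at least $\epsilon n^2/3$ sites have $d_{H_n}>\epsilon\sqrt n/6$. Take $s=\lfloor\epsilon'\sqrt n\rfloor$, with $\epsilon'$ small in terms of $\epsilon$. An $s$-tile has $d$-diameter at most $2s$, so the tiles of these sites miss $H_n$. By Lemma 2.4(i), at least $\epsilon n^2/(6s^3)$ of these tiles lie in $T_n$. Proposition 1.6(ii) gives $\Delta(H_n)\ge c\epsilon\epsilon'n^{5/2}$ for large $n$ in the subsequence.

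(ii) Let $s=\lfloor c_1(n^2/M)^{1/3}\rfloor$ with a small constant $c_1$. The range of $M$ ensures $s_0\le s\le c_1\sqrt n$. Then $T_n$ contains at least $n^2/s^3\ge2M$ tiles, and at least half of them miss $H$. Proposition 1.6(ii) gives $\Delta(H)\ge cn^2(n^2/M)^{1/3}$.

For the random set, Lemma 2.4(ii) gives

$$\mathsf P\big(d_H(u)>Cs\big)\le\exp\big(-Ms^3/(3n^2)\big),\qquad s\in\mathbb N.$$

Hence $\mathsf Ed_H(u)\le C(n^2/M)^{1/3}$ for every $u$. Proposition 1.6(i) with $n'=n$ gives $\mathsf E\Delta(H)\le Cn^2(n^2/M)^{1/3}$. Divide both bounds by $\mathcal I(T_n)\asymp n^{5/2}$. $\square$

## 7. Proof of Theorem 1.3

Let $H=T_n^{(m)}$. We use two known facts.

First, let $b\ge2$ and suppose the moments of order $2b$ of the errors are bounded. Whittle's (1960) inequality states that, for every matrix $A$,

$$\mathsf E\big|\varepsilon^\top A\varepsilon-\operatorname{tr}A\big|^b\le C_b\|A\|_2^b,\tag{7.1}$$

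where $C_b$ depends only on $b$ and the moment bound.

Second, by Propositions 1.2 and 1.3 of Baran, Pap and Sikolya (2012), if $\varrho=1$ and the fourth moments are bounded, then

$$n^{5/4}(\widehat\varrho_{T_n}-1)=\psi_pn^{-5/4}\sum_{u\in T_n}\varepsilon_uX_{u-e_2}+o_{\mathsf P}(1).$$

The sum equals $\varepsilon^\top S\varepsilon-p\,\varepsilon^\top DG\varepsilon$. As $\operatorname{tr}DG=0$ and $\|DG\|_2\le Cn$, we get

$$n^{5/4}(\widehat\varrho_{T_n}-1)=\psi_pn^{-5/4}\,\varepsilon^\top S\varepsilon+o_{\mathsf P}(1).\tag{7.2}$$

**Proof of (i).** Write $\delta=\delta_n$ and $E:=\delta K(I-\delta K)^{-1}$, so that $\|E\|\le Cn|\delta|\to0$. Under the alternative, $Z$ has covariance $I+F$ on $V$, where $F:=\Pi(E+E^\top+EE^\top)\Pi$.

By (3.1) and Propositions 1.5 and 1.7(iii), $\|\Pi K\|_2^2\le C\mathcal I(H)$. Hence

$$\|F-2\delta\Pi S\Pi\|_2\le C|\delta|\,\|\Pi K\|_2\,\|E\|\to0.$$

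The eigenvalues $\lambda_i$ of $F$ therefore satisfy $\max_i|\lambda_i|\to0$ and $\sum_i\lambda_i^2\to2h^2$.

Under $\varrho=1$, the coordinates $\zeta_i$ of $Z$ in an orthonormal eigenbasis of $F$ are independent standard normal. The log likelihood ratio is

$$\frac12\sum_i\Big(\frac{\lambda_i\zeta_i^2}{1+\lambda_i}-\log(1+\lambda_i)\Big)=\delta\big(Z^\top SZ-\operatorname{tr}\Pi S\big)-\frac{h^2}2+o_{\mathsf P}(1).\tag{7.3}$$

By Lyapunov's theorem it converges in law to $\mathcal N(-h^2/2,h^2)$. The assertion follows from the Neyman–Pearson lemma and Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6). $\square$

**Proof of (iii).** Take $\delta=-n^{-5/4}$ and apply (7.3) to the full triangle. The alternatives are contiguous. By (7.2) and Le Cam's third lemma, $n^{5/4}(\widehat\varrho_{T_n}-1)$ tends to $\mathcal N(-1,\psi_p)$ under them.

If grid statistics $U_{n,m}$ satisfy (1.5), then the test rejecting for $U_{n,m}<-z_a\sqrt{\psi_p}$ has limiting level $a$ and limiting power $\Phi(\psi_p^{-1/2}-z_a)$. By Theorem 1.1, however, $n^{-5/2}\mathcal I(H)\to h^2<1/\psi_p$ along a subsequence. This contradicts (i), applied with a level slightly above $a$. $\square$

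**Proof of (ii).** We use the orthogonalised score of Neyman (1959), evaluated at an estimate of $p$ that is discretised in the manner of Le Cam. Recall that $m=o(m_n^*)$ means $r_m=o(\sqrt n)$. It also implies $\nu=\sqrt n$ for large $n$.

*Step 1: the statistic.* Let $\Lambda$ be the set of $z\in m\mathbb Z^2$ with nonnegative coordinates and $n/4\le t(z)\le n/2$. For $z\in\Lambda$ and $u\in H^+$ we have $u-z\in H$, so

$$\widehat c(z):=\frac1{|H^+|}\sum_{u\in H^+}X_uX_{u-z}$$

is observed. Let $c_{p'}(z)$ be its mean under the coefficients $(p',1-p')$. Let $\check p$ be the smallest minimiser over $p'\in[0,1]$ of $\max_{z\in\Lambda}|\widehat c(z)-c_{p'}(z)|$, an empty maximum being zero. Let $\widehat p$ be a point of $n^{-2/3}\mathbb Z\cap(0,1)$ nearest to $\check p$.

For $p'\in(0,1)$, primes will mark the objects of Section 2 formed with $p'$ in place of $p$. Set

$$A:=\Pi'S'\Pi',\qquad B:=\Pi'R'\Pi',\qquad W:=A-\frac{\operatorname{tr}(AB)}{\|B\|_2^2}\,B,$$

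with $W:=A$ if $B=0$. Define

$$U(p'):=\psi_{p'}n^{-5/4}\big(Z'^\top WZ'-\operatorname{tr}W\big),\qquad U_{n,m}:=U(\widehat p).$$

Here $Z'=\Pi'L'X$ depends only on $p'$ and the observations on $H$.

*Step 2: accuracy of $\widehat p$.* We have $\widehat c(z)=\varepsilon^\top A_z\varepsilon$ with $A_z=|H^+|^{-1}\sum_{u\in H^+}g_ug_{u-z}^\top$. By (2.3) and Proposition 1.7(iii),

$$\|A_z\|_2^2=|H^+|^{-2}\sum_{u,v\in H^+}\langle g_u,g_v\rangle\langle g_{u-z},g_{v-z}\rangle\le Cn/\nu=C\sqrt n.$$

Since $|\Lambda|\le n^2$, (7.1) with $b>40$ gives

$$\mathsf P\Big(\max_{z\in\Lambda}|\widehat c(z)-c_p(z)|>n^{3/10}\Big)\to0.\tag{7.4}$$

We claim that for large $n$,

$$\max_{z\in\Lambda}|c_{p'}(z)-c_p(z)|\ge cn^{1/3}\quad\text{whenever }p'\in[0,1],\ |p-p'|\ge n^{-2/3}.\tag{7.5}$$

Put $\eta:=p-p'$. By Proposition 1.7(i) there is a $z\in m\mathbb Z^2$ with $\tau:=t(z)\in[n/4,n/2]$ such that $y:=x(z)$ has the sign of $\eta$ and $\sqrt n\le|y|\le2\sqrt n$. Its coordinates are positive for large $n$, so $z\in\Lambda$. Note that $x'(z)=y+\eta\tau$. Define

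$$\Psi(\xi):=\frac1{|H^+|}\sum_{u\in H^+}\sum_{j=0}^{t(u)-\tau-1}\varphi_{p\bar p(2j+\tau)}(\xi).$$

Each inner sum has between $n/2$ and $2n$ terms, and $n/4\le2j+\tau\le4n$. Hence $\Psi$ is even and decreasing on $[0,\infty)$. On $[\sqrt n,3\sqrt n]$ it is at least $c\sqrt n$ and its derivative is at most $-c$. By (2.1) and (2.2), $c_p(z)=\Psi(y)+O(1)$.

If $|\eta|\le n^{-1/3}$, the same formulas and the bound $|v\,\partial_v\varphi_v|\le Cv^{-1/2}$ give

$$c_{p'}(z)=\Psi(y+\eta\tau)+O(1+|\eta|\sqrt n).$$

Therefore

$$c_p(z)-c_{p'}(z)\ge c\min\{n|\eta|,\sqrt n\}-Cn^{1/6}\ge cn^{1/3}.$$

If $|\eta|>n^{-1/3}$, then $|x'(z)|\ge n^{2/3}/4$. By Hoeffding's inequality, each probability in (2.1) formed with $p'$ is at most $\exp(-n^{1/3}/32)$, for every $p'\in[0,1]$. So $c_{p'}(z)=o(1)$, while $c_p(z)\ge c\sqrt n$. This proves (7.5).

From (7.4) and (7.5), $|\widehat p-p|\le2n^{-2/3}$ with probability tending to one. On this event $\widehat p$ takes one of at most five nonrandom values. It is therefore enough to prove (1.5) for $U(p')$ along an arbitrary nonrandom sequence $p'$ with $|\eta|=|p-p'|\le2n^{-2/3}$. Fix such a sequence.

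*Step 3: $W$ is close to $S$.* We show that

$$\|W-S\|_2=o(n^{5/4}).\tag{7.6}$$

Since $|\eta|\sqrt{2n}\le1$ for large $n$, we have $d'\le2d$ on $T_n$, and hence $d'_H\le Cr_m$. Proposition 1.6(i) and Lemma 2.3, applied with $p'$, give $\|A-S'\|_2^2\le Cn^2r_m$. Also $G-G'=\eta GDG'$, so Lemma 2.1 gives $\|S-S'\|_2\le C|\eta|n^{7/4}$. Thus $\|A-S\|_2=o(n^{5/4})$, and (7.6) reduces to

$$|\operatorname{tr}(AB)|/\|B\|_2=o(n^{5/4}).\tag{7.7}$$

Fix a small $\epsilon>0$ and put $s=\lfloor\epsilon\sqrt n\rfloor$. Use the $s$-tiles of $p'$. For each tile contained in $T_n$, the vector $w$ of Lemma 2.5 satisfies $w=\sum_u(L'^\top w)(u)\,g'_u$. By (2.5),

$$\|w-\Pi'w\|\le C\sqrt{r_m/s}\to0.$$

As $\|R'\|\le C\sqrt n$, it follows that $|\langle w,Bw\rangle|\ge cs$ for large $n$. There are at least $n^2/s^3$ such vectors, and they are orthonormal. So $\|B\|_2^2\ge cn^{3/2}/\epsilon$. Since $\epsilon$ is arbitrary,

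$$\|B\|_2/n^{3/4}\to\infty.\tag{7.8}$$

Next, choose one site of $T_n$ in each tile meeting $T_n$. Form $\widetilde G$ by replacing each row of $G'$ with the row of the chosen site of its tile. By Lemmas 2.1 and 2.4(i) and by (2.4),

$$\operatorname{rank}\widetilde G\le C\epsilon^{-3}\sqrt n,\qquad\|\widetilde G\|_2\le Cn^{5/4},\qquad\|K'-\widetilde G\|_2\le C\sqrt\epsilon\,n^{5/4}.$$

In particular $\|\widetilde G\|_1\le C\epsilon^{-3/2}n^{3/2}$. Since $\operatorname{tr}(AB)=\operatorname{tr}(K'B)$,

$$\frac{|\operatorname{tr}(AB)|}{\|B\|_2}\le\|K'-\widetilde G\|_2+\frac{\|\widetilde G\|_1\|B\|}{\|B\|_2}\le Cn^{5/4}\Big(\sqrt\epsilon+\epsilon^{-3/2}\frac{n^{3/4}}{\|B\|_2}\Big).$$

Let $n\to\infty$, using (7.8), and then $\epsilon\to0$. This proves (7.7), and so (7.6).

*Step 4: the effect of using $p'$.* We have $L=L'-\eta D$. Hence $L'X=(I+E)\varepsilon$, where now $E:=(I-\eta DG')^{-1}-I$. By Lemma 2.1, $\|E\|\le C|\eta|\sqrt n\to0$ and

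$$\|E-\eta DG'\|_2+\|EE^\top\|_2\le C\eta^2\|DG'\|_4^2\le Cn^{-1/12}.\tag{7.9}$$

As $W=\Pi'W\Pi'$, we can write $Z'^\top WZ'=\varepsilon^\top\widetilde W\varepsilon$ with $\widetilde W:=(I+E)^\top W(I+E)$. By (7.6) and $\|E\|\to0$,

$$\|\widetilde W-S\|_2=o(n^{5/4}).$$

The construction of $W$ gives $\operatorname{tr}(WDG')=\operatorname{tr}(WB)=0$. Therefore, by (7.9),

$$\operatorname{tr}\widetilde W-\operatorname{tr}W=2\operatorname{tr}\big(W(E-\eta DG')\big)+\operatorname{tr}(WEE^\top)=o(n^{5/4}).$$

Since $\operatorname{tr}S=0$, inequality (7.1) with $b=2$, applied to $\widetilde W-S$, yields

$$Z'^\top WZ'-\operatorname{tr}W=\varepsilon^\top S\varepsilon+o_{\mathsf P}(n^{5/4}).$$

Finally $\psi_{p'}\to\psi_p$, and comparison with (7.2) gives (1.5). $\square$

## References

Altmeyer, R., Tiepner, A. and Wahl, M. (2024). Optimal parameter estimation for linear SPDEs from multiple measurements. *Ann. Statist.* **52**. arXiv:2211.02496.

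Baran, S. and Pap, G. (2009). On the least squares estimator in a nearly unstable sequence of stationary spatial AR models. *J. Multivariate Anal.* **100**. arXiv:0803.2486.

Baran, S., Pap, G. and Sikolya, K. (2012). Testing stability in a spatial unilateral autoregressive model. arXiv:1203.4346.

Baran, S., Pap, G. and van Zuijlen, M. C. A. (2007). Asymptotic inference for unit roots in spatial triangular autoregression. *Acta Appl. Math.* **96**, 17–42.

Chambers, M. J. (2015). Testing for a unit root in a near-integrated model with skip-sampled data. *J. Time Series Anal.* **36**, 630–649.

Gaudlitz, S. and Reiß, M. (2023). Estimation for the reaction term in semi-linear SPDEs under small diffusivity. *Bernoulli* **29**. arXiv:2203.10527.

Hildebrandt, F. and Trabs, M. (2021). Parameter estimation for SPDEs based on discrete observations in time and space. *Electron. J. Stat.* **15**. arXiv:1910.01004.

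Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* **32**, 1781–1804.

Khinchin, A. Ya. (1964). *Continued Fractions*. University of Chicago Press.

Martin, R. J. (1979). A subclass of lattice processes applied to a problem in planar sampling. *Biometrika* **66**, 209–217.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*, 213–234. Wiley.

Paulauskas, V. (2007). On unit roots for spatial autoregressive models. *J. Multivariate Anal.* **98**, 209–226.

Shiller, R. J. and Perron, P. (1985). Testing the random walk hypothesis: power versus frequency of observation. *Econom. Lett.* **18**, 381–386.

Shin, D. and Pantula, S. G. (1993). Testing for a unit root in autoregressive processes with systematic but incomplete sampling. *Statist. Probab. Lett.* **18**, 183–190.

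van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5**, 302–305.
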